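# Dimension-Free Guarantees for Unsupervised Domain Adaptation to an Unknown Rotation of Bounded Angle

Claude

*Autonomous unpublished manuscript*

**Abstract.** A standard test for unsupervised *Domain Adaptation* (DA) is to rotate the source distribution, hide the labels, and ask for a classifier that is accurate on the result. When the angle is much larger than the margin, a learner without target data can be forced to near chance level. We show that unlabeled target data remove this obstacle. Let the source be any distribution on the Euclidean unit ball, and let the target be its image under an unknown rotation of angle at most $\theta<\pi/2$. From $m$ labeled source examples and $m$ unlabeled target examples, we learn a linear classifier whose target error exceeds the best $\gamma$-margin source error by at most $2\theta/\pi+\tilde O(1/(\gamma\sqrt m))$, in any dimension. In the worst case over dimensions and margins, the constant $2/\pi$ is optimal as $\theta\to0$. For $\gamma\ll\theta$, an error below $0.4$ can require $\Omega(\theta^2/\gamma^2)$ target examples. We also obtain an excess error $O(\theta)$ for all linear shifts within distance $\theta\le1/7$ of the identity. The results are statistical: our learning rule is not known to run in time polynomial in the dimension.

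**Keywords:** Domain Adaptation; Margin Bounds; Distribution Alignment; Minimax Error

## 1. Introduction

Most learning guarantees require a classifier to be tested on the distribution it was trained on. In unsupervised *domain adaptation* (DA), the labels come from a *source* distribution, while the *target* distribution is only seen through unlabeled examples. A common strategy is to transform one domain until it resembles the other. Its usual benchmark is a rotated copy of the source (Bruzzone & Marconcini 2010, Ganin et al. 2016, Courty et al. 2017).

Habrard, Peyrache & Sebban (2016) obtained good results on this benchmark with a boosting algorithm, SLDAB. It learns two hyperplanes in a common space, one for each domain, from three criteria: the source error, the unsigned margins (or *pseudo-margins*) of the target points, and a divergence between classifier outputs. The authors asked for a bound on the true target error in terms of such quantities, and left the question open.

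Their experiments raise a more basic question: how much can unlabeled data achieve after a rotation? The rotation itself cannot always be recovered, since the source may have symmetries, exact or too nearly exact to rule out from a sample. Moreover, an error in the angle of the order of the margin can reverse every prediction. It therefore seems that one must assume an angle below the margin, or a source that is far from symmetric.

In this paper, we show that neither assumption is needed for linear classifiers on bounded data. Our contributions are the following.

1. For rotations of angle at most $\theta<\pi/2$, we bound the target error by a source margin loss, a target pseudo-margin loss, a divergence between classifier outputs, a sampling term, and $2\theta/\pi$. No term involves the target labels. Minimizing the bound gives an excess of $2\theta/\pi+\tilde O(1/(\gamma\sqrt m))$ over the best $\gamma$-margin source error.
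2. We prove that no learner can guarantee an error below $2\theta/\pi-4\theta^2/\pi^2$ on all separable sources, even with unlimited data. We also prove that, for a fixed small angle, the dependence $1/\gamma^2$ of the target sample size is optimal up to logarithms.
3. We extend the upper bound to linear shifts with $\|U-I\|\le\theta\le1/7$ in any norm. For votes of $N$ fixed weak hypotheses, an excess error $2\theta$ takes a number of examples polynomial in $1/\gamma$, $1/\theta$ and $\ln N$.

Section 2 reviews earlier work and Section 3 explains the idea. Sections 4 and 5 give the definitions and the learning rule, which is analyzed in Section 6. Section 7 contains the lower bounds. Section 8 discusses the scope of the guarantees, and Section 9 concludes.

## 2. Related Work in Domain Adaptation

### 2.1. Theoretical Results in DA

The bounds of Ben-David et al. (2010) and Mansour et al. (2009) involve a divergence between the domains and an unobservable term that depends on the target labels. They do not explain adaptation to rotations, since an arbitrarily small rotation can make the divergence maximal.

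Other guarantees use the structure of the shift. Kumar et al. (2020) analyze self-training along a chain of intermediate domains, each closer than the margin to the previous one. Flamary et al. (2019) treat symmetric positive definite maps, which are determined by the two covariance matrices. Gulrajani & Hashimoto (2022) give conditions under which a linear map between domains is identifiable. We use no intermediate domain and no identifiability condition. To our knowledge, no earlier guarantee covers arbitrary bounded sources and an angle that stays constant as the margin shrinks.

### 2.2. Algorithmic Contributions

Linear alignment underlies the methods of Fernando et al. (2013) and Sun et al. (2016), which use second moments. Vega & Greiner (2022) search for an orthogonal alignment and point out that correct and incorrect alignments can be indistinguishable without target labels. Our results quantify the cost of this ambiguity. Comparing classifier outputs, and keeping one weight vector per domain, are ideas of Habrard et al. (2016). Maximizing a divergence over projections is familiar from max-sliced distances (Deshpande et al. 2019).

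### 2.3. Analytic Tools

Bounding the zeros of an entire function through its growth is classical, and we use the half-disc formula of Carleman and Nevanlinna (Levin 1996). Obtaining a derivative bound from the normal derivative of a potential is a known route to Bernstein inequalities (see Totik 2001). Kane (2011) bounded the Gaussian noise sensitivity of polynomial threshold functions by counting sign changes along a rotation. His argument uses the exact invariance of the Gaussian law. Here the law is arbitrary, and its invariance can only be checked approximately, on one-dimensional outputs.

## 3. Intuition behind Log-Margin Alignment

Matching the outputs of a single classifier is not enough. Let both domains be uniform on the two points $\pm(\gamma,\sqrt{1-\gamma^2})$, labeled by the sign of the first coordinate. Turn the classifier $(1,0)$ by $2\arcsin\gamma$, so that its boundary crosses both points. Its outputs are still uniform on $\{\pm\gamma\}$, so no pseudo-margin is violated and the output laws agree. Yet every prediction is now wrong.

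Suppose instead that the true rotation is $U$, and that we find a rotation $V$ which maps the whole source marginal onto the target marginal. Then $R=V^{-1}U$ is a symmetry of the source marginal, of angle at most $2\theta$. Follow a point along its orbit and record its score
$$f(t)=\langle w,R^tx\rangle .$$
Using $V$ in place of $U$ changes the prediction when $f(0)$ and $f(1)$ have different signs. By symmetry, a sign change is equally likely between any two consecutive integers. But $f$ only contains frequencies up to $2\theta$, so in the long run it changes sign at most $2\theta/\pi$ times per unit of time. A wrong alignment can thus change only a fraction $2\theta/\pi$ of the predictions, whatever the margin.

A sample cannot certify an exact symmetry, so this argument has to be made stable. We use the fact that the zeros of $f$ are controlled by $\ln|f|$. The mean of $\ln|f(t)|$ is the mean log-margin of one classifier. After smoothing, it can be estimated for all classifiers at once, at a rate that does not depend on the dimension.

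## 4. Definitions and Notations

Let $\mathbb R^N$ carry a norm $\|\cdot\|$, with unit ball $B$ and dual norm $\|\cdot\|_*$. Matrices carry the operator norm. Let $\mathfrak R\ge1$ satisfy $\mathbb E\|\sum_{i\le m}\sigma_ix_i\|\le\mathfrak R\sqrt m$ for all $m$ and all $x_i\in B$, where the $\sigma_i$ are independent uniform signs. We may take $\mathfrak R=1$ for the Euclidean norm and $\mathfrak R=\sqrt{2\ln(2N)}$ for the sup norm. In the second case, $x$ may list the outputs of $N$ weak hypotheses, and $\|w\|_*\le1$ then describes a normalized vote.

The source $\mathcal S$ is a distribution on $B\times Y$, with $Y=\{-1,+1\}$. For a matrix $U$, we write $U\mathcal S$ for the law of $(Ux,y)$. For a target $\mathcal T$ and a margin $\gamma\in(0,1]$, we set
$$\epsilon_{\mathcal T}(\beta)=\Pr_{\mathcal T}[y\langle\beta,x\rangle\le0],\qquad \mathrm{opt}_\gamma=\inf_{\|w\|_*\le1}\Pr_{\mathcal S}[y\langle w,x\rangle<\gamma].$$

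**Definition 1 (Shifts).** The set $\mathcal U$ of possible shifts is one of the following.

- **(R)** The norm is Euclidean and $0<\theta<\pi/2$. The set $\mathcal U$ contains the orthogonal matrices that move every vector by an angle at most $\theta$. Equivalently, their eigenvalues are $e^{i\varphi}$ with $|\varphi|\le\theta$.
- **(L)** The norm is arbitrary, $0<\theta\le1/7$, and $\mathcal U=\{U:\|U-I\|\le\theta\}$.

Let $p(c)=\frac{2}{\pi\gamma^2}\sqrt{(\gamma^2-c^2)_+}$ be the semicircle density. Our margin loss is $\ell(s)=\int_s^\infty p(c)\,dc$. It is nonincreasing and $(2/\gamma)$-Lipschitz, vanishes for $s\ge\gamma$, and satisfies $\ell(s)+\ell(-s)=1$. Hence, for $y\in Y$,
$$\mathbf 1[ys\le0]\;\le\;\ell(ys)+\ell(|s|)\;\le\;\mathbf 1[ys<\gamma].\tag{1}$$

We smooth the logarithm with the same density:
$$\Psi(\zeta)=\int\ln\frac{2\sqrt e\,|\zeta-c|}{\gamma}\;p(c)\,dc,\qquad\zeta\in\mathbb C.$$
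This is a classical potential (Saff & Totik 1997). For real $s$ and $z=|s|/\gamma$,
$$\Psi(s)=\begin{cases}z^2&\text{if }z\le1,\\ z^2-z\sqrt{z^2-1}+\operatorname{arccosh}z&\text{if }z\ge1.\end{cases}\tag{2}$$

**Definition 2 (Log-Margin Divergence).** For $b\ge1$ and distributions $P,Q$ of bounded support,
$$\mathrm{div}_b(P,Q)=\sup_{\|v\|_*\le b}\big|\mathbb E_P\Psi(\langle v,x\rangle)-\mathbb E_Q\Psi(\langle v,x\rangle)\big|.$$

This divergence uses no labels. Finally, we fix an accuracy $\xi\in(0,1]$ and put
$$\Lambda=\ln\frac7\gamma,\qquad\kappa=\frac2{\pi^2}\ln\frac{3\Lambda}{\gamma\xi^2},\qquad
(a,b)=\begin{cases}\big(2\theta/\pi,\;1\big)&\text{in case (R)},\\[2pt] \big(12\theta/\pi^2,\;(7/\gamma)^{3\theta/\xi}\big)&\text{in case (L)}.\end{cases}$$
Note that $\kappa>1/3$.

## 5. Log-Margin Alignment Algorithm

For a labeled distribution $P$ and an unlabeled distribution $Q$, let
$$J_{P,Q}(w,V)=\mathbb E_P\,\ell(y\langle w,x\rangle)+\mathbb E_Q\,\ell(|\langle w,V^{-1}x\rangle|)+\kappa\,\mathrm{div}_b(P,V^{-1}Q).$$
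The three terms are the source margin loss, the target pseudo-margin loss, and the divergence that remains after alignment. We identify a sample with its empirical distribution.

> **Algorithm 1** Log-Margin Alignment
>
> **Input:** a labeled source sample $S$, an unlabeled target sample $T$, the set $\mathcal U$, and $\gamma,\xi\in(0,1]$.
>
> 1. Find $(\alpha,\hat V)$ minimizing $J_{S,T}(w,V)$ over $\|w\|_*\le1$ and $V\in\mathcal U$.
> 2. Set $\beta=\hat V^{-\top}\alpha$.
>
> **Output:** the source classifier $\operatorname{sgn}\langle\alpha,\cdot\rangle$ and the target classifier $\operatorname{sgn}\langle\beta,\cdot\rangle$.

A minimizer exists because the objective is continuous on a compact set. The analysis will not require $\hat V$ to converge to the true shift.

## 6. Theoretical Analysis

We first bound the speed at which a score can cross the margin band. We then average this bound over the source, and finally pass to samples.

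### 6.1. Crossing the Margin Band

**Lemma 1.** The function $\Psi$ has the following properties.

1. It is subharmonic and $(2/\gamma)$-Lipschitz on $\mathbb C$, and $\Psi(\zeta)\le\Lambda+\ln\max(1,|\zeta|)$.
2. On $\mathbb R$, it is nonnegative and has a $\frac12$-Hölder derivative.
3. For real $s$, $(\Psi(s+i\rho)-\Psi(s))/|\rho|\to\pi p(s)$ as the real number $\rho$ tends to $0$.

*Proof.* As the logarithmic potential of a bounded density with compact support, $\Psi$ is continuous and subharmonic. Outside $[-\gamma,\gamma]$, its gradient has modulus
$$\Big|\int\frac{p(c)\,dc}{\zeta-c}\Big|=\frac2{|\zeta+\sqrt{\zeta^2-\gamma^2}|}\le\frac2\gamma,$$
where the root behaves like $\zeta$ at infinity. The upper bound on $\Psi$ follows from $|\zeta-c|\le2\max(1,|\zeta|)$ and $4\sqrt e<7$.

Item 2 follows from (2), since the derivative in $z$ is $2z-2\sqrt{(z^2-1)_+}$.

For item 3, $\Psi(s+i\rho)$ is even in $\rho$. For $\rho>0$, its derivative is $\int\rho\,p(c)/((s-c)^2+\rho^2)\,dc$, which tends to $\pi p(s)$ because $p$ is continuous. □

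**Lemma 2.** Let $f$ be entire and real on $\mathbb R$, and let $u=\Psi\circ f$. For all $t\in\mathbb R$ and $r>0$,
$$
\begin{aligned}
p(f(t))\,|f'(t)|\le{}&\frac1{\pi^2}\int_0^r\big(u(t+s)+u(t-s)-2u(t)\big)\Big(\frac1{s^2}-\frac1{r^2}\Big)ds\\
&+\frac2{\pi^2r}\int_0^\pi u(t+re^{i\varphi})\sin\varphi\,d\varphi.
\end{aligned}\tag{3}
$$

*Proof.* The function $h(z)=u(t+z)-u(t)$ is continuous and subharmonic. It is therefore at most its Poisson integral in the upper half-disc of radius $r$. With the Poisson kernel of the half-disc (Levin 1996, Lecture 24), this reads, for $0<\rho<r$,
$$
\begin{aligned}
\frac{h(i\rho)}\rho\le{}&\frac1\pi\int_0^r\big(h(s)+h(-s)\big)\Big(\frac1{s^2+\rho^2}-\frac{r^2}{r^4+s^2\rho^2}\Big)ds\\
&+\frac2\pi\int_0^\pi h(re^{i\varphi})\,\frac{r(r^2-\rho^2)\sin\varphi}{r^4+\rho^4+2r^2\rho^2\cos2\varphi}\,d\varphi.
\end{aligned}
$$
Let $\rho\to0$. Since $f(t+i\rho)=f(t)+i\rho f'(t)+O(\rho^2)$, items 1 and 3 of Lemma 1 show that the left side tends to $\pi p(f(t))|f'(t)|$.

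In the first integral, the kernel lies in $[0,s^{-2}]$, and $|h(s)+h(-s)|=O(s^{3/2})$ by item 2. Dominated convergence thus applies. In the second integral, the kernel tends uniformly to $\sin\varphi/r$, and $h(re^{i\varphi})\le u(t+re^{i\varphi})$ because $u(t)\ge0$. Dividing by $\pi$ gives (3). □

### 6.2. Approximate Symmetries Change Few Predictions

**Theorem 3.** In case (R) or (L), let $U,V\in\mathcal U$ and $R=V^{-1}U$. For every distribution $P$ on $B$ and every $\|w\|_*\le1$,
$$\mathbb E_P\big|\ell(\langle w,Rx\rangle)-\ell(\langle w,x\rangle)\big|\le a+\xi+\kappa\,\mathrm{div}_b(P,RP).$$

*Proof.* **Step 1: a path from $I$ to $R$.** We write $R=e^A$ with $A$ real and $\|A\|\le\tau$.

In case (R), the triangle inequality for angles shows that $R$ has angle at most $2\theta<\pi$. We can take $A$ skew-symmetric and $\tau=2\theta$.

In case (L), $\|R-I\|=\|V^{-1}(U-V)\|\le2\theta/(1-\theta)\le1/3$. The power series of the logarithm gives $\|A\|\le\ln\frac{1-\theta}{1-3\theta}$. This function of $\theta$ is convex, vanishes at $0$, and equals $\ln\frac32<\frac37$ at $\frac17$. We can take $\tau=3\theta$.

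For $x\in B$, let $f_x(z)=w^\top e^{zA}x$. This function is entire and real on $\mathbb R$, and
$$|f_x(z)|\le e^{\tau|\operatorname{Im}z|}\ \text{ in case (R)},\qquad|f_x(z)|\le e^{\tau|z|}\ \text{ in case (L)}.\tag{4}$$
For real $|t|\le2$, $|f_x'(t)|$ is at most $\tau$ in case (R) and $\tau e^{2\tau}$ in case (L). Both values are at most $\pi$. Since $\ell'=-p$,
$$\big|\ell(\langle w,Rx\rangle)-\ell(\langle w,x\rangle)\big|\le\int_0^1p(f_x(t))\,|f_x'(t)|\,dt.$$

We apply Lemma 2 to $f_x$ with $r=\Lambda/\xi$, integrate over $t\in[0,1]$, and average over $x\sim P$. The bound $O(s^{3/2})$ on the second differences is uniform over $x\in B$ and $t\in[0,1]$, so the integrals may be exchanged. It remains to bound the two terms coming from (3).

**Step 2: the arc.** In case (R), Lemma 1 and (4) give $\Psi(f_x(t+re^{i\varphi}))\le\Lambda+\tau r\sin\varphi$. The second term of (3) is then at most
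$$\frac\tau\pi+\frac{4\Lambda}{\pi^2r}\le a+\frac\xi2.$$
In case (L), they give the bound $\Lambda+\tau(r+1)$ instead. The term is then at most
$$\frac{4\tau}{\pi^2}+\frac4{\pi^2}\Big(1+\frac\tau\Lambda\Big)\xi\le a+\frac\xi2,$$
where we used $\tau\le3/7$ and $\Lambda\ge\ln7$.

**Step 3: the segment.** Let $M(t)=\mathbb E_P\Psi(f_x(t))$ and $g(s)=\int_s^{s+1}M(t)\,dt$. After averaging, the first term of (3) is at most
$$\frac1{\pi^2}\int_0^r\frac{|g(s)+g(-s)-2g(0)|}{s^2}\,ds.\tag{5}$$
Put $v_s=e^{sA^\top}w$. For $|s|\le r$ we have $\|v_s\|_*\le b$, by orthogonality in case (R) and because $b=e^{\tau r}$ in case (L). Moreover,
$$g'(s)=M(s+1)-M(s)=\mathbb E_P\Psi(\langle v_s,Rx\rangle)-\mathbb E_P\Psi(\langle v_s,x\rangle).$$
Thus $|g'|\le\Delta:=\mathrm{div}_b(P,RP)$ on $[-r,r]$, and the numerator in (5) is at most $2\Delta s$.

We also have $|M'|\le2\pi/\gamma$ on $[-2,2]$, so $|g''|\le4\pi/\gamma$ on $[-1,1]$. For $s\le1$, the numerator is therefore at most $4\pi s^2/\gamma$.

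Splitting the integral at $s_0=\gamma\xi/3$, we bound (5) by
$$\frac{4s_0}{\pi\gamma}+\frac{2\Delta}{\pi^2}\ln\frac r{s_0}\le\frac\xi2+\kappa\Delta.$$
Adding the bound of Step 2 completes the proof. □

### 6.3. Upper Bound on the Target Error

We allow the target to differ from a shifted source by $\eta$ in total variation. The exact model is $\eta=0$.

**Theorem 4.** In case (R) or (L), let $U\in\mathcal U$. Let $\mathcal T$ be a distribution on $UB\times Y$ within total variation distance $\eta$ of $U\mathcal S$. Let $S$ and $T$ contain $m$ independent examples each, drawn from $\mathcal S$ and from the marginal of $\mathcal T$. For $\delta\in(0,1)$, put
$$E=C\kappa\left(\frac{b\,\big(\mathfrak R+\sqrt{\ln(2/\delta)}\big)}{\gamma\sqrt m}+\eta\ln\frac{7b}\gamma\right),$$
where $C$ is a universal constant. With probability at least $1-\delta$, all $\|w\|_*\le1$ and $V\in\mathcal U$ satisfy
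$$\epsilon_{\mathcal T}(V^{-\top}w)\le J_{S,T}(w,V)+a+\xi+E,\tag{6}$$
and the output of Algorithm 1 satisfies
$$\epsilon_{\mathcal T}(\beta)\le\mathrm{opt}_\gamma+a+\xi+2E.\tag{7}$$

*Proof.* Let $\mathcal T_0=U\mathcal S$ and $R=V^{-1}U$. For $(x,y)\sim\mathcal S$, put $s=\langle w,x\rangle$ and $s'=\langle w,Rx\rangle$. Then $s'$ is the score that $V^{-\top}w$ gives to the point $Ux$. By (1) and the identity $\ell(-s)=1-\ell(s)$,
$$\mathbf 1[ys'\le0]\le\ell(ys)+\ell(|s'|)+|\ell(s')-\ell(s)|.$$
Since $R\mathcal S=V^{-1}\mathcal T_0$, Theorem 3 yields
$$\epsilon_{\mathcal T_0}(V^{-\top}w)\le J_{\mathcal S,\mathcal T_0}(w,V)+a+\xi.\tag{8}$$

We now compare $J_{\mathcal S,\mathcal T_0}$ with $J_{S,T}$. In both cases $\|R\|\le2$. For $x\in UB$ and $\|v\|_*\le b$, we thus have
$$\langle v,V^{-1}x\rangle=\langle R^\top v,U^{-1}x\rangle,\qquad\|R^\top v\|_*\le2b,\quad U^{-1}x\in B.\tag{9}$$
On such scores $0\le\Psi\le\Lambda+\ln(2b)$. Replacing $\mathcal T_0$ by $\mathcal T$ therefore changes $J$ by at most $\eta+\kappa\eta(\Lambda+\ln(2b))$. It changes the error by at most $\eta$.

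For the sampling error we use a standard consequence of symmetrization, contraction and McDiarmid's inequality (Ledoux & Talagrand 1991, Bartlett & Mendelson 2002). If $z_1,\dots,z_m$ are i.i.d. in $B$ and $\phi$ is $K$-Lipschitz, then with probability at least $1-\delta/4$,
$$\sup_{\|v\|_*\le2b}\Big|\frac1m\sum_i\phi(\langle v,z_i\rangle)-\mathbb E\,\phi(\langle v,z_1\rangle)\Big|\le\frac{2bK\big(4\mathfrak R+\sqrt{2\ln(4/\delta)}\big)}{\sqrt m}.$$
We apply it four times, with $K=2/\gamma$. On the source, we take $(\phi,z)=(\ell,yx)$ and $(\Psi,x)$. On the target, we take $(\ell(|\cdot|),U^{-1}x)$ and $(\Psi,U^{-1}x)$. By (9), the matrix $V$ is absorbed into the vector $v$, so these four events cover all $V\in\mathcal U$. For $C$ large enough, with probability at least $1-\delta$,
$$\eta+\sup_{w,V}\big|J_{S,T}(w,V)-J_{\mathcal S,\mathcal T_0}(w,V)\big|\le E.$$
Together with (8), this proves (6).

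At $V=U$, the divergence in $J_{\mathcal S,\mathcal T_0}$ vanishes, and (1) gives $J_{\mathcal S,\mathcal T_0}(w,U)\le\Pr_{\mathcal S}[y\langle w,x\rangle<\gamma]$. Hence $J_{S,T}(\alpha,\hat V)\le\mathrm{opt}_\gamma+E$, and (7) follows from (6). □

**Corollary 5.** Let $\mathcal T=U\mathcal S$ with $U\in\mathcal U$. The following bounds hold with probability at least $1-\delta$.

- In case (R), with $\xi=m^{-1/2}$,
$$\epsilon_{\mathcal T}(\beta)\le\mathrm{opt}_\gamma+\frac{2\theta}\pi+O\!\left(\frac{\ln(2m/\gamma)\sqrt{\ln(2/\delta)}}{\gamma\sqrt m}\right).$$
- In case (L), with $\xi=3\theta/4$, a sample size $m=\tilde O\big((\mathfrak R^2+\ln(2/\delta))\,\gamma^{-10}\theta^{-2}\big)$ suffices for $\epsilon_{\mathcal T}(\beta)\le\mathrm{opt}_\gamma+2\theta$.

*Proof.* We substitute in (7). In case (R), $b=\mathfrak R=1$ and $\kappa=O(\ln(2m/\gamma))$. In case (L), $b=(7/\gamma)^4$ and $a+\xi<1.97\,\theta$. □

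## 7. Lower Bounds

In this section we are in case (R), with $\mathcal T=U\mathcal S$. The learner knows $\mathcal S$, may be randomized, and may output any classifier.

### 7.1. Optimality of the Constant $2/\pi$

In the plane, a regular polygon can make the rotations by $+\theta$ and $-\theta$ indistinguishable. This only forces an error of about $\theta/\pi$, since the learner can hedge between two labelings. In high dimension we can hide many labelings at once, which removes this factor of two for small angles.

**Theorem 6.** For all $\theta\in(0,\pi/2)$ and $\xi>0$, there are a dimension $N$, a margin $\gamma>0$ and a source with $\mathrm{opt}_\gamma=0$ with the following property. Every learner, even if it is given the exact target marginal, has for some $U\in\mathcal U$ an expected target error of at least
$$\frac{1-e^{-4\theta/\pi}}2-\xi\;\ge\;\frac{2\theta}\pi-\frac{4\theta^2}{\pi^2}-\xi.$$

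*Proof.* **The source.** Let $n=2^k$ and $q=\lceil\pi n/(4\theta)\rceil$. For each nonzero $j\in\mathbb F_2^k$, draw $z_j$ independently and uniformly from $\mathbb Z_{2q}$, and put $\varphi_j=\pi(z_j+\frac12)/q$. Define the unit vectors
$$x=\bigotimes_j(\cos\varphi_j,\sin\varphi_j),\qquad w=\bigotimes_j(0,1).$$
The label $y$ is the sign of $\langle w,x\rangle=\prod_j\sin\varphi_j$. The margin is at least $\gamma=\sin^{n-1}(\pi/2q)$.

**The rotations.** For $\sigma\in\mathbb F_2^k$, regard $\sigma\cdot j$ as an element of $\{0,1\}$. Let $G_\sigma$ rotate the factor $j$ by $\pi(\sigma\cdot j)/q$, for every $j$. Each $G_\sigma$ preserves the law of $x$.

These matrices share the orthonormal eigenbasis $e_\nu=\bigotimes_j\frac1{\sqrt2}(1,-i\nu_j)$, indexed by $\nu\in\{\pm1\}^{n-1}$. The eigenvalues are $e^{i\omega_\sigma(\nu)}$, where
$$\omega_\sigma(\nu)=\frac\pi q\sum_j\nu_j\,(\sigma\cdot j).$$
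If $\sigma\ne\sigma'$, then $\sigma\cdot j\ne\sigma'\cdot j$ for exactly $n/2$ indices. Thus $|\omega_\sigma(\nu)-\omega_{\sigma'}(\nu)|\le\pi n/(2q)\le2\theta$.

Let $c(\nu)$ be the midpoint of $\min_\sigma\omega_\sigma(\nu)$ and $\max_\sigma\omega_\sigma(\nu)$, and define $We_\nu=e^{-ic(\nu)}e_\nu$. Since $\overline{e_\nu}=e_{-\nu}$ and $c(-\nu)=-c(\nu)$, the unitary matrix $W$ is real. Each $U_\sigma=WG_\sigma$ is then orthogonal, with eigenvalue arguments $\omega_\sigma(\nu)-c(\nu)\in[-\theta,\theta]$. So $U_\sigma\in\mathcal U$.

**The error.** All the targets $U_\sigma\mathcal S$ have the same marginal, the law of $Wx$. The law of the learner's output is thus independent of $\sigma$.

Under $U_\sigma\mathcal S$, the point $Wx$ has label $\operatorname{sgn}\langle w,G_\sigma^{-1}x\rangle$. Subtracting $\pi/q$ from $\varphi_j$ changes the sign of $\sin\varphi_j$ exactly when $z_j\in\{0,q\}$, which has probability $1/q$. The label is therefore $y(-1)^{\sigma\cdot Z}$, where
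$$Z=\sum_{j:\,z_j\in\{0,q\}}j\;\in\mathbb F_2^k.$$
When $Z\ne0$, each label occurs for half of the values of $\sigma$. The error averaged over $\sigma$ is thus at least $\frac12\Pr[Z\ne0]$. Finally,
$$\Pr[Z=0]=\frac1n\sum_\sigma\mathbb E(-1)^{\sigma\cdot Z}=\frac{1+(n-1)(1-2/q)^{n/2}}n,$$
which tends to $e^{-4\theta/\pi}$ as $k\to\infty$. We take $k$ large enough. The last inequality in the statement follows from $1-e^{-t}\ge t-t^2/2$. □

### 7.2. Necessity of Unlabeled Target Data

**Theorem 7.** Let $0<\varphi<\theta<\pi/2$ and suppose that $D=\lfloor\sin^2\varphi/\gamma^2\rfloor\ge1$. There is a source in $\mathbb R^{2D}$ with $\mathrm{opt}_\gamma=0$ such that every learner using $m$ unlabeled target examples has, for some $U\in\mathcal U$, an expected target error of at least
$$\frac12\Big(1-\frac\varphi\theta\Big)\Big(1-\frac mD\Big).$$

*Proof.* Split $\mathbb R^{2D}$ into $D$ orthogonal planes with orthonormal bases $(e_i,e_i')$. Draw $i$ and $y$ independently and uniformly, and set $x=\cos\varphi\,e_i+y\sin\varphi\,e_i'$. The unit vector $D^{-1/2}\sum_ie_i'$ has margin $\sin\varphi/\sqrt D\ge\gamma$.

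Let $U$ rotate each plane by an independent uniform angle in $[-\theta,\theta]$. With probability at least $1-m/D$, no target example lies in the plane of the test point. The rotation of that plane is then independent of the sample. Given $y$, the polar angle of the test point is uniform on $[-\theta,\theta]+y\varphi$. These two laws overlap in mass $1-\varphi/\theta$, so any prediction is wrong with probability at least $\frac12(1-\varphi/\theta)$. Some fixed $U$ attains at least the average error. □

For $\gamma<\sin\theta$, the choice $m=0$ and $\varphi=\arcsin\gamma$ gives an error of at least $\frac12-\frac{\arcsin\gamma}{2\theta}$. Without target data, the worst-case error thus tends to $1/2$ as $\gamma\to0$, for every fixed angle.

The choice $\varphi=\theta/10$ gives an error above $0.4$ whenever $m\le D/10$. Combined with Corollary 5, this shows that for fixed $\theta<\pi/5$ and $\gamma\to0$, reaching error $0.4$ on all sources with $\mathrm{opt}_\gamma=0$ takes $\tilde\Theta(1/\gamma^2)$ target examples.

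## 8. Discussion about Generalization Guarantees

**Relation to SLDAB.** Inequality (6) has the form sought in Section 9 of Habrard et al. (2016). For the shifts of Definition 1, the explicit quantity $a+\xi$ replaces their unobservable term $\lambda^\star$.

The bound can also be stated with the perturbed variation of Harel & Mannor (2012), on which their divergence is built. Let $PV_\rho(v)$ be the infimum, over couplings of $x\sim P$ and $x'\sim Q$, of $\Pr[|\langle v,x-x'\rangle|>\rho]$. If $P$ and $Q$ are supported in $2B$, the range and the Lipschitz constant of $\Psi$ give
$$\mathrm{div}_b(P,Q)\le\big(\Lambda+\ln(2b)\big)\sup_{\|v\|_*\le b}PV_\rho(v)+\frac{2\rho}\gamma.$$
The example of Section 3 shows that the supremum cannot be replaced by the learned classifier alone. In particular, (6) is not a guarantee for SLDAB itself.

**Nonlinear boundaries and translations.** Under the feature map $x\mapsto(k+1)^{-1/2}(1,x,\dots,x^{\otimes k})$, a rotation of angle at most $\theta$ becomes a rotation of angle at most $k\theta$. If $k\theta<\pi/2$, Corollary 5 therefore applies to polynomial classifiers of degree $k$. The term $2\theta/\pi$ becomes $2k\theta/\pi$, and the margin is measured in the feature space. In the sup norm, appending a constant coordinate brings the affine shifts $x\mapsto Ux+c$ with $\|U-I\|+\|c\|\le\theta$ into case (L).

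**Limitations.** Algorithm 1 solves a nonconvex problem. For the Euclidean and sup norms in a fixed dimension, a grid search solves it within $\xi$ in time polynomial in $m$, $b/\gamma$ and $1/\xi$. We have no algorithm polynomial in $N$. The bound for rotations improves on random guessing only for $\theta<\pi/4$, and it matches Theorem 6 only to first order in $\theta$. We do not claim that the sample size in case (L) is optimal.

## 9. Conclusion

For linearly separable data with a small margin, an unknown rotation of angle at most $\theta$ can bring a learner without target data to near chance level. Unlabeled target examples reduce the worst-case error to $(2/\pi+o(1))\theta$ as $\theta\to0$, with a sample size that does not depend on the dimension. This holds even when the rotation cannot be identified, because a small rotation that nearly preserves all mean log-margins changes few confident predictions. Two questions remain open: the exact minimax error at a fixed angle, and whether an error $O(\theta)$ can be reached in time polynomial in both the dimension and the inverse margin.
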